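# Rule Lists Learning with Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule lists are classifiers that a person can read and check, but optimizing them over a large dataset is expensive. The SamRuLe algorithm of Pellegrina and Vandin (KDD 2024) optimizes over a random sample instead. Their main theorem gives an explicit sample size, independent of the size of the dataset, for which the result is nearly optimal with high probability.

We give a short, self-contained proof of this theorem, with exactly the same sample size, accuracy, and confidence. The proof adds one constant to all losses, which makes the guarantee purely multiplicative, and observes that the condition defining the sample size is a product of two factors. The theorem then follows by taking the expectation of a single inequality. The argument needs no growth function, no uniform deviation bound, and no case analysis on the optimal loss. It also avoids an intermediate claim of the original analysis that fails when the optimal loss is very small.

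## 1 Introduction

A rule list [10] is an ordered sequence of if-then statements, and it explains each prediction by the statement that produced it. Exact solvers such as CORELS [2] find the best short rule list for a dataset, at a cost that grows with the number of training instances.

Pellegrina and Vandin [9] proposed to run the solver on a random sample. Their main theorem [9, Theorem 4.7] states how large the sample should be. The guarantee has two regimes: the error is relative when the optimal loss exceeds a parameter $\theta$, and additive otherwise. The constants are an essential part of this result, since they determine how many instances the algorithm draws.

The original proof first bounds the growth function of rule lists. It then derives an empirical confidence bound for every list, substitutes a second bound into the first, and studies the resulting nested radical in each of the two regimes. The theorem asks for much less than confidence bounds: it is enough that the optimal list beats every inaccurate list on the sample.

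*Contributions.* We prove this directly, at no cost in the constants.

- We remove the two regimes by adding a constant to the regularization term. The algorithm is unaffected, and the optimal loss becomes at least $\theta$.
- We show that the sample size condition of [9] is exactly $(1+\gamma)(1+u+u^2)\le 1+\varepsilon$, for two explicit parameters $\gamma$ and $u$. The first factor places a threshold above the optimal list. The second is the margin between this threshold and the inaccurate lists.
- We obtain a complete proof from a count of the rule lists and Taylor bounds for $e^x$. It invokes no result of [9] and no external concentration inequality.

## 2 Related Works

The closest work is [9], which contains the only earlier proof of the theorem that we know. The algorithm, the statement, and the sample size are due to its authors. So is the division of the failure probability into one half for the optimal list and one half for all other lists.

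In learning theory, bounding sample sizes by counting hypotheses is the Occam's razor argument of Blumer et al. [4], which Rivest [10] applied to rule lists. Separating the target from all inaccurate hypotheses by a fixed threshold is also classical; Angluin and Laird [3] use it for learning with label noise.

In probability, we follow the exponential moment method of Chernoff [5]. Our Lemma 4.2 is the usual comparison with a Poisson variable [8, Chapter 4]; see Ahle [1] for this "sub-Poissonian" property. Our shift of the losses is related to the known fact that upper-tail Chernoff bounds remain valid with an overestimate of the mean (see, e.g., Doerr [7]). What we add is the use of one shift for the whole learning problem, together with the factorization that lets a threshold argument reach the exact sample size of [9].

A different route is offered by relative approximations of set systems. For $N$ sets, Chernoff's bound shows that $3\ln(2N/\delta)/(\eta^2\theta)$ samples estimate every frequency $p$ within $\eta\max\{p,\theta\}$ (see Csikós and Mustafa [6, Theorem 1]). Applying this to both the reported and the optimal list calls for $\eta\le\varepsilon/2$. The resulting sample size has the right order, but its leading constant is at least $12$. The constant of [9] approaches $2$ for small $\varepsilon$ and large classes, so this route does not prove the theorem.

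## 3 Preliminaries

We use the setting of [9]. A *dataset* $\mathcal D$ consists of $n$ instances $(s,t)$, with features $s\in\{0,1\}^d$ and label $t\in\{0,1\}$. Fix integers $k\ge0$ and $1\le z\le d$. A *condition* is a nonempty conjunction of at most $z$ tests of the form $x_i=1$, where $x_i$ is the $i$-th feature. A *rule* pairs a condition with a label.

A *rule list* $R$ is a sequence of $|R|$ rules followed by a default label. Its prediction $P(R,s)$ is the label of the first rule whose condition holds on $s$, or the default label if there is none. We write $\mathcal R_k^z$ for the set of rule lists with $|R|\le k$.

For a regularization parameter $\alpha\ge0$, the *loss* of $R$ is

$$
\ell(R,\mathcal D)=\frac1n\sum_{(s,t)\in\mathcal D}\mathbf 1[P(R,s)\ne t]+\alpha|R| .
$$

Fix a list $R^\star\in\mathcal R_k^z$ of minimum loss, and let $\ell^\star=\ell(R^\star,\mathcal D)$.

**Definition 3.1** ([9])**.** For $\varepsilon,\theta\in(0,1]$, a list $R\in\mathcal R_k^z$ is an *$(\varepsilon,\theta)$-approximation* of $R^\star$ if

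$$
\ell(R,\mathcal D)\le \ell^\star+\varepsilon\max\{\ell^\star,\theta\}.
$$

We call every other list of $\mathcal R_k^z$ *bad*.

We use the inequality $1+x\le e^x$ for real $x$, and

$$
1+x+\tfrac12x^2\;\le\; e^x\;\le\;1+x+\tfrac34x^2\qquad\text{for }0\le x\le1. \tag{1}
$$

Both bounds in (1) follow from the power series, since $\sum_{j\ge2}1/j!=e-2<3/4$.

## 4 Analysis of the SamRuLe Algorithm

A *sample* $\mathcal S$ of size $m$ is obtained by $m$ independent uniform draws from $\mathcal D$. The loss $\ell(R,\mathcal S)$ is the fraction of draws that $R$ misclassifies, plus $\alpha|R|$. Given $\varepsilon,\theta,\delta\in(0,1]$, let

$$
\omega=kz\ln(2ed/z)+2,\qquad L=\ln(2/\delta),
$$

and let $\hat m$ be the least integer $m\ge1$ such that

$$
\sqrt{\frac{3\theta L}{m}}
+\sqrt{\frac{2\bigl(\theta+\sqrt{3\theta L/m}\bigr)(\omega+L)}{m}}
+\frac{2(\omega+L)}{m}\le\varepsilon\theta . \tag{2}
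$$

SamRuLe draws a sample of size $\hat m$ and returns a minimizer of $\ell(\cdot,\mathcal S)$ over $\mathcal R_k^z$. We count the candidate lists in Section 4.1 and prove the guarantee in Section 4.2.

### 4.1 Complexity of Rule Lists

The only property of rule lists that we need is their number.

**Lemma 4.1.** $|\mathcal R_k^z|\le4(2ed/z)^{kz}\le e^\omega$.

*Proof.* Since $z\le d$, the number $C$ of conditions satisfies

$$
C\le\sum_{i=0}^z\binom di\le\Bigl(\frac dz\Bigr)^z\Bigl(1+\frac zd\Bigr)^d\le\Bigl(\frac{ed}z\Bigr)^z .
$$

There are $2C$ rules and two default labels, so $|\mathcal R_k^z|\le2\sum_{j=0}^k(2C)^j\le4(2C)^k\le 4(2ed/z)^{kz}$. Finally, $4<e^2$. $\square$

### 4.2 Approximation guarantees

Multiplied by $m$, the sample loss of a list is a binomial variable plus a nonnegative constant. The next bound depends only on the mean of this sum, so regularization needs no separate treatment.

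**Lemma 4.2.** *Let $X=B+c$, where $B$ is binomial with parameters $m,p$ and $c\ge0$ is a constant. Then, for every real $\lambda$,*

$$
\ln\mathbb E\,e^{\lambda X}\le(e^\lambda-1)\,\mathbb E X .
$$

*Proof.* The left side equals $m\ln\bigl(1+p(e^\lambda-1)\bigr)+c\lambda$. By $1+x\le e^x$, the first term is at most $mp(e^\lambda-1)$ and the second is at most $c(e^\lambda-1)$. $\square$

We can now prove the main theorem of [9].

**Theorem 4.3.** *Let $\mathcal S$ be a sample of size $m\ge\hat m$. With probability at least $1-\delta$, every minimizer of $\ell(\cdot,\mathcal S)$ over $\mathcal R_k^z$ is an $(\varepsilon,\theta)$-approximation of $R^\star$.*

*Proof.* The left side of (2) decreases with $m$, so $m$ satisfies (2). Define

$$
\gamma=\sqrt{\frac{3L}{m\theta}},\qquad u=\sqrt{\frac{2(\omega+L)}{(1+\gamma)m\theta}} .
$$

Divided by $\theta$, the three terms of (2) are $\gamma$, $(1+\gamma)u$, and $(1+\gamma)u^2$. Thus (2) is the inequality

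$$
(1+\gamma)(1+u+u^2)\le1+\varepsilon . \tag{3}
$$

In particular $\gamma,u\le1$, and (1) gives $(1+\gamma)e^u\le1+\varepsilon$.

Let $\mu=m\max\{\ell^\star,\theta\}$. Define the shifted losses and the threshold

$$
X_R=m\,\ell(R,\mathcal S)+(\mu-m\ell^\star),\qquad T=(1+\gamma)\mu .
$$

The shift is nonnegative, so Lemma 4.2 applies to each $X_R$. We have $\mathbb E X_{R^\star}=\mu$, while every bad list has $\mathbb E X_R>(1+\varepsilon)\mu\ge e^uT$.

If a bad list $R$ minimizes the sample loss, then $X_R\le X_{R^\star}$, and so $X_{R^\star}\ge T$ or $X_R\le T$. Therefore, with $\lambda=2\gamma/3$,

$$
\mathbf 1[\text{some minimizer is bad}]\;\le\; e^{\lambda(X_{R^\star}-T)}+\sum_{R\text{ bad}}e^{u(T-X_R)} . \tag{4}
$$

We bound the expectation of each term using Lemma 4.2, then (1), then $\mu\ge m\theta$. For the first term,

$$
\ln\mathbb E\,e^{\lambda(X_{R^\star}-T)}
\le\mu\,(e^\lambda-1-\lambda-\lambda\gamma)
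\le\mu\bigl(\tfrac34\lambda^2-\lambda\gamma\bigr)
=-\frac{\mu\gamma^2}{3}\le-L .
$$

For a bad list $R$, since $\mathbb E X_R\ge e^uT$,

$$
\ln\mathbb E\,e^{u(T-X_R)}
\le uT-(1-e^{-u})e^uT
=-T(e^u-1-u)
\le-\frac{Tu^2}{2}\le-\omega-L .
$$

By (4) and Lemma 4.1, some minimizer is bad with probability at most $e^{-L}+e^{\omega}e^{-\omega-L}=\delta$. $\square$

The factorization (3) also gives the order of the sample size [9, Theorem 4.8].

**Corollary 4.4.** $\hat m\le\bigl\lceil16(\omega+L)/(\varepsilon^2\theta)\bigr\rceil$.

*Proof.* For this value of $m$ we have $\gamma\le\sqrt3\,\varepsilon/4<1/2$ and $(1+\gamma)u^2\le\varepsilon^2/8$. Hence $(1+\gamma)u\le\sqrt{(3/2)\,\varepsilon^2/8}=\sqrt3\,\varepsilon/4$. These three terms sum to at most $(\sqrt3/2+1/8)\varepsilon<\varepsilon$, so (3) holds. $\square$

## 5 Comparison to the Original Analysis

Both proofs rest on exponential moments and a sum over a finite class. They differ in the steps that lead from there to the theorem.

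| Step in [9] | In this paper |
|---|---|
| Bound the growth function by discarding redundant lists, and reduce general $z$ to $z=1$ (Theorem 4.1, Corollaries 4.2 and 4.3) | Count all lists |
| Remove the regularizer, cite two Chernoff bounds, and restore the regularizer (Theorem 4.6) | Lemma 4.2 and (1) |
| Build a cover with one list for each projection (Theorem 4.6) | Not needed |
| Solve a quadratic inequality to obtain empirical confidence bounds (Theorem 4.6) | Not needed, as $T$ is deterministic |
| Compose the two bounds, split at $\ell^\star=\theta$, and differentiate the nested radical (Theorem 4.7) | Not needed, as the shift gives $\mu\ge m\theta$ |

The shift also closes a gap. Theorem 4.6 of [9] asserts that, with probability at least $1-\delta$,

$$
\ell(R^\star,\mathcal S)\le\ell^\star+\sqrt{3\ell^\star L/m}. \tag{5}
$$

The Chernoff bound used to derive (5) requires a relative deviation below $1$, that is, $m\ell^\star>3L$. Without this assumption (5) can fail, as we show in the Appendix. The original argument can be repaired by putting $\max\{\ell^\star,\theta\}$ under the square root. In our proof the issue does not arise, because the relative deviation is $\gamma\le1$ whatever the value of $\ell^\star$.

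The VC-dimension plays no role in our proof, but the upper bounds of [9] follow from the same count. Shattering $v$ instances takes $2^v$ lists, so Lemma 4.1 gives $VC(\mathcal R_k^z)\le\lfloor kz\log_2(2ed/z)+2\rfloor$. For $z=1$ we have $C=d$, and the bound $4(2C)^k$ gives $VC(\mathcal R_k^1)\le\lfloor k\log_2(2d)+2\rfloor$. The VC-dimension lower bounds of [9] are separate results, used by neither proof of the guarantee, and we do not revisit them.

## 6 Conclusions

We proved the guarantee of SamRuLe, with its original constants, by shifting the losses and comparing them with one threshold. Rule lists enter the argument only through their number. Theorem 4.3 therefore holds, with the same proof, for any class of at most $e^\omega$ classifiers with arbitrary fixed nonnegative penalties. Extending the sampling guarantee to other sparse models, such as rule sets or decision trees, only requires counting them.

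## References

[1] T. D. Ahle. Sharp and simple bounds for the raw moments of the binomial and Poisson distributions. arXiv:2103.17027, 2021.

[2] E. Angelino, N. Larus-Stone, D. Alabi, M. Seltzer, and C. Rudin. Learning certifiably optimal rule lists for categorical data. *Journal of Machine Learning Research* 18(234):1–78, 2018.

[3] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning* 2(4):343–370, 1988.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24(6):377–380, 1987.

[5] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23(4):493–507, 1952.

[6] M. Csikós and N. H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.

[7] B. Doerr. Probabilistic tools for the analysis of randomized optimization heuristics. In *Theory of Evolutionary Computation*, Springer, 2020.

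[8] M. Mitzenmacher and E. Upfal. *Probability and Computing*, 2nd edition. Cambridge University Press, 2017.

[9] L. Pellegrina and F. Vandin. Scalable rule lists learning with sampling. In *Proceedings of KDD '24*, 2024. arXiv:2406.12803.

[10] R. L. Rivest. Learning decision lists. *Machine Learning* 2(3):229–246, 1987.

## A Appendix

### A.1 The counterexample of Section 5

Take $\delta=0.05$, $\alpha=0$, and any $m\ge1$. Let $\mathcal D$ have $n=16m$ instances with identical features, exactly one of which has label $1$. Every rule list is constant on $\mathcal D$, so $R^\star$ predicts $0$ and $m\ell^\star=1/16$. Multiplied by $m$, inequality (5) says that the number of sample errors of $R^\star$ is at most

$$
\frac1{16}+\sqrt{\frac{3\ln40}{16}}<0.9 .
$$

Hence (5) fails whenever the instance with label $1$ is drawn. This happens with probability $1-(1-1/n)^m\ge1-e^{-1/16}>0.06>\delta$.
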